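# EXACT RESIDUAL BOUNDS FOR IMPLICIT ITERATIVE ALGORITHMS FOR SPLIT VARIATIONAL INCLUSIONS WITH FIXED POINT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a split variational inclusion constrained to the common fixed points of countably many nonexpansive mappings. The methods studied are deterministic, evaluate the two resolvents in $n$ parallel rounds, and have unrestricted access to the constraints. In infinite-dimensional Hilbert spaces we find, for every $n\ge1$ and $\theta>0$, the exact minimax value of a combined squared residual of the two inclusions plus $\theta$ times the mean squared residual of the constraints. It equals $K_n(\theta)R^2$, where $R$ is the initial distance to the solution set and $K_n(\theta)$ is given by a trigonometric equation. An implicit predictor-corrector algorithm, with $n$ fixed in advance, attains this value. If the two inclusions are measured separately, the exact value is $R^2/(2n)$ for every $\theta$.

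**Key Words and Phrases**: Split variational inclusion, nonexpansive mapping, implicit iterative method, lower complexity bound, optimal algorithm.

**2020 Mathematics Subject Classification**: 47H09, 47J25, 65Y20.

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is a nonzero bounded linear operator, and $L=\|A\|^2$. We write $P_C$ for the projection onto a nonempty closed convex set $C$. For a fixed $\lambda>0$, the resolvent of a maximal monotone operator $B$ is $J_\lambda^B=(I+\lambda B)^{-1}$.

Given maximal monotone operators $B_1$ on $H_1$ and $B_2$ on $H_2$, the split variational inclusion problem (SVIP) asks for $x\in H_1$ with
$$0\in B_1x\quad\text{and}\quad 0\in B_2Ax. \tag{1.1}$$
It was studied by Moudafi [10] and by Byrne, Censor, Gibali and Reich [3]. Let $\Gamma$ be its solution set, let $S_1,S_2,\dots$ be nonexpansive self-mappings of $H_1$, and assume that
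$$\Omega:=\Gamma\cap\bigcap_{i\ge1}\mathrm{Fix}(S_i)\neq\emptyset .$$

Ceng, Coroian, Qin and Yao [4] proposed the algorithm
$$\begin{cases}u_k=\gamma_kx_k+(1-\gamma_k)W_ku_k,\\ y_k=J_\lambda^{B_1}(u_k+\gamma A^*(J_\lambda^{B_2}-I)Au_k),\\ x_{k+1}=\alpha_k\delta f(x_k)+\beta_kx_k+[(1-\beta_k)I-\alpha_k\mu F]W_ky_k,\end{cases}\tag{1.2}$$
where $W_k$ is the Shimoji–Takahashi mapping [13] of $S_1,\dots,S_k$. Under conditions on the parameters, they proved strong convergence to the solution of a strongly monotone hierarchical variational inequality (HVI) over $\Omega$. They give no rate, and they name the implicit predictor in the first line as an advantage of the scheme [4, Remark 3.1(v)]. We ask how accurate a method can be when it treats the inclusions explicitly and the fixed point constraints implicitly.

For a single nonexpansive mapping the answer is known. Let $R$ be the initial distance to the solution set. Lieder [9] and Kim [7] showed that Halpern's iteration [6] has squared residual at most $4R^2/(n+1)^2$ after $n$ evaluations. Park and Ryu [12] proved that no deterministic method does better, and the optimal methods are studied further in [15, 16]. With a convex constraint, the usual Fejér argument gives $4R^2/n$ at the best of $n$ projected Krasnoselskii–Mann iterates; see [8] for such iterations. Rates for viscosity schemes with $W$-mappings are studied in [17]. We know of no earlier exact minimax value for the joint residual of two nonexpansive mappings.

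To state our results, fix weights $\nu_i>0$ with $\sum_i\nu_i=1$, and put
$$T=J_\lambda^{B_1}+\tfrac1LA^*(J_\lambda^{B_2}-I)A,\qquad W=\sum_i\nu_iS_i .$$
These mappings are nonexpansive, with fixed point sets $\Gamma$ and $\bigcap_i\mathrm{Fix}(S_i)$. For $\theta>0$ we use two error measures, each vanishing exactly on $\Omega$:
$$\mathcal E_\theta(x)=\|x-Tx\|^2+\theta\sum_i\nu_i\|x-S_ix\|^2,$$
$$\mathcal F_\theta(x)=\|x-J_\lambda^{B_1}x\|^2+\tfrac1L\|Ax-J_\lambda^{B_2}Ax\|^2+\theta\sum_i\nu_i\|x-S_ix\|^2 .$$

An *$n$-round method* is a deterministic procedure that knows the starting point $x_0$, the distance $R=\mathrm{dist}(x_0,\Omega)$, the operator $A$ and all the mappings $S_i$. In each of $n$ rounds it chooses finitely many points and then receives the values of the resolvents at those points. Finally it returns a point of $H_1$. No span condition is imposed. In particular, it may freely use the *implicit step*
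$$u=\gamma y+(1-\gamma)Wu,\qquad\gamma\in(0,1).$$
For $F$, $f$ and parameters chosen in advance, $n$ iterations of (1.2) form a $2n$-round method.

Let $\varphi=\arctan\sqrt\theta$. Write each $\psi\in[\varphi,\pi/2)$ as $\psi=2m\varphi+\varepsilon$, with an integer $m\ge1$ and $-\varphi\le\varepsilon<\varphi$. For $n\geq1$, exactly one such $\psi$ satisfies
$$2m+\frac{\sin\varepsilon}{\sin\varphi}+\frac{(\sin\varphi+\sin\psi)\cos\varepsilon}{\sin\varphi\,\cos\psi}=2n+1, \tag{1.3}$$
and we define
$$K_n(\theta)=\frac{4\sin^2\varphi\,\cos\psi}{(\sin\varphi+\sin\psi)^2\cos\varepsilon}. \tag{1.4}$$

We prove that, in infinite dimension, the least worst-case value of $\mathcal E_\theta$ over $n$-round methods is exactly $K_n(\theta)R^2$. The constant tends to $4/(n+1)^2$ as $\theta\to0$ and to $1/n$ as $\theta\to\infty$. For $\mathcal F_\theta$ the exact value is $R^2/(2n)$. Both values are attained with $n$ evaluations of $T$ and at most $n$ implicit steps.

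## 2. Preliminaries

We use the following standard facts; see [2]. A mapping $J$ on a Hilbert space is firmly nonexpansive if and only if $I-J$ is, and if and only if $2J-I$ is nonexpansive. Such mappings are exactly the resolvents $J_\lambda^B$ of maximal monotone operators. If $U$ is nonexpansive, then $I-U$ is demiclosed at zero.

Define quadratic forms on $H_1\times H_1$ by
$$Q_\alpha(x,g)=2\langle x,g\rangle-\alpha\|g\|^2 .$$
If $U$ is nonexpansive and $\alpha\le1$, then
$$Q_\alpha\big(x-y,(I-U)x-(I-U)y\big)\ge0. \tag{2.1}$$

The mapping $I-T$ is the sum of the firmly nonexpansive mappings $I-J_\lambda^{B_1}$ and $L^{-1}A^*(I-J_\lambda^{B_2})A$. Hence $T$ is nonexpansive. The series defining $W$ converges because $\Omega\neq\emptyset$. For $p\in\Omega$, firm nonexpansiveness and (2.1) give
$$\|x-J_\lambda^{B_1}x\|^2+\tfrac1L\|Ax-J_\lambda^{B_2}Ax\|^2\le\langle x-p,x-Tx\rangle, \tag{2.2}$$
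$$\sum_i\nu_i\|x-S_ix\|^2\le2\langle x-p,x-Wx\rangle. \tag{2.3}$$
These inequalities identify the fixed point sets of $T$ and $W$.

The first lemma is a weighted form of the telescoping used for Halpern's iteration in [7, 9].

**Lemma 2.1.** *Let $Q$ be a quadratic form, $0\le v<v'$ and $w=v'-v$. If $v=0$ or $Q(X'-X)\ge0$, then*
$$w\,Q\Big(\frac{v'X'-vX}{w}\Big)\ge v'Q(X')-vQ(X).$$

*Proof.* The difference of the two sides is $\frac{vv'}{w}Q(X'-X)$. $\square$

From now on $N=n+1$. The next lemma is the resisting oracle argument of Nemirovsky and Yudin [11].

**Lemma 2.2.** *Let $H_1=H_2$ contain mutually orthogonal infinite-dimensional closed subspaces $E_1,\dots,E_N$. Fix $A$, $x_0$, $R$ and the $S_i$, and let the resolvents depend on unit vectors $e_k\in E_k$. Suppose that, for each $k\le n$, their values at any $x$ orthogonal to $e_k,\dots,e_N$ are determined by $x,e_1,\dots,e_k$. Then, for every $n$-round method, the $e_k$ can be chosen so that its output is orthogonal to $e_N$.*

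*Proof.* Once the points of round $k$ are announced, choose $e_k\in E_k$ orthogonal to all points announced so far, and give the answers determined by $e_1,\dots,e_k$. At the end, choose $e_N$ orthogonal to all announced points and to the output. The points of round $k$ are then orthogonal to $e_k,\dots,e_N$, so all the answers were correct. $\square$

**Lemma 2.3.** *Equation (1.3) has a unique solution. Moreover:*

*(i) for fixed $n$, $K_n(\theta)\to4/(n+1)^2$ as $\theta\to0$, and $K_n(\theta)\to1/n$ as $\theta\to\infty$;*

*(ii) for fixed $\theta$, $nK_n(\theta)\to2\sqrt\theta/(\sqrt\theta+\sqrt{1+\theta})$ as $n\to\infty$;*

*(iii) if $n\to\infty$ and $2n\sqrt\theta\to\Lambda\in(0,\infty)$, then $n^2K_n(\theta)\to\Lambda^2\cos\psi_0/\sin^2\psi_0$, where $\psi_0\in(0,\pi/2)$ solves $\psi_0+\tan\psi_0=\Lambda$.*

*Proof.* The left side of (1.3) is continuous in $\psi$, including at the points where $m$ jumps. It equals $3$ at $\psi=\varphi$ and tends to infinity as $\psi\to\pi/2$. Put $q(\psi)=(\sin\varphi+\sin\psi)/\cos\psi$. Then $q'>q\tan\psi\ge q\tan\varepsilon$, so $q\cos\varepsilon$ increases between jumps. Thus the left side is strictly increasing.

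By (1.3) and (1.4),
$$\frac1{K_n(\theta)}=\frac{\sin\varphi+\sin\psi}{4\sin\varphi}\Big(2n+1-2m-\frac{\sin\varepsilon}{\sin\varphi}\Big).$$
As $\theta\to0$, (1.3) shows that $m$ is bounded and $\psi/\varphi\to n$. As $\theta\to\infty$, eventually $m=1$, while $\psi\to\pi/2$ and $\varepsilon\to-\pi/2$. This gives (i). In (ii), $m$ is bounded and $\psi\to\pi/2$. In (iii), multiplying (1.3) by $\sin\varphi$ gives $\psi\to\psi_0$, and (1.4) applies. $\square$

Fix $n$, $\theta$ and the solution of (1.3). Put $c_k=\cos k\varphi$, $s_k=\sin k\varphi$, and
$$\varrho=\frac1{2s_1},\qquad \chi=\psi-m\varphi,\qquad D=\sqrt{\cos\psi\cos\varepsilon},$$
$$r=\frac D{\cos\psi},\qquad t=\frac1{1+r^2},\qquad \sigma=\frac12+\varrho\sin\psi,\qquad V=r\sigma .$$
Then $K_n(\theta)=V^{-2}$, $\sigma\ge1$, $m\varphi<\pi/2$ and $(m-1)\varphi\le\chi<\pi/2$. Equation (1.3) reads
$$N-m=\tfrac12+\varrho\sin\varepsilon+r^2\sigma. \tag{2.4}$$
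In particular, $m<N$.

Since $\psi=\chi+m\varphi$ and $\varepsilon=\chi-m\varphi$, we have $D^2=c_m^2-\sin^2\chi$. So there is $\ell\ge0$ with $\cosh\ell=c_m/D$ and $\sinh\ell=\sin\chi/D$. Let $\sinh\ell'=\tan\varphi$, and for integers $k$ put
$$\hat c_k=\cosh(\ell+(m-k)\ell'),\qquad \hat s_k=\sinh(\ell+(m-k)\ell').$$
The addition formulas give
$$c_1\hat c_{k\mp1}=\hat c_k\pm s_1\hat s_k,\qquad c_1\hat s_{k\mp1}=\hat s_k\pm s_1\hat c_k, \tag{2.5}$$
$$r^{\pm1}=\hat c_m\cos\chi\pm s_m\hat s_m,\qquad t=\frac{\cos\psi}{2c_m\cos\chi}. \tag{2.6}$$
The right side of (2.4) equals $(1+r^2)\sigma-2\varrho s_m\cos\chi$. Therefore
$$(N-m)t=\sigma-\varrho\,\frac{s_m\cos\psi}{c_m}=\frac12+\varrho\,\frac{\hat s_m}{\hat c_m}. \tag{2.7}$$
For $1\le k\le m$, (2.5) shows that the following four expressions agree:
$$\begin{aligned}\pi_k&:=c_k\hat c_{k-1}-c_{k-1}\hat c_k=s_k\hat s_k-s_{k-1}\hat s_{k-1}\\&\phantom{:}=\sqrt\theta\,(c_k\hat s_k-s_{k-1}\hat c_k)=\sqrt\theta\,(c_{k-1}\hat s_{k-1}-s_k\hat c_{k-1}).\end{aligned} \tag{2.8}$$
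We have $\pi_k\ge0$, because $c_k\hat s_k/\hat c_k\ge c_m\hat s_m/\hat c_m=\sin\chi\ge s_{k-1}$.

The coefficients of the optimal algorithm come from a polygonal path in $\mathbb R^3$. Superscripts in parentheses denote coordinates.

**Lemma 2.4.** *There are numbers*
$$0=v_0<v_1<\dots<v_N=V,\qquad 0=\omega_0=\dots=\omega_m<\omega_{m+1}<\dots<\omega_N=V,$$
*and vectors $\mathbf a_0,\dots,\mathbf a_N,\mathbf b_1,\dots,\mathbf b_N\in\mathbb R^3$ with the following properties. Write $w_k=v_k-v_{k-1}$, $w'_k=\omega_k-\omega_{k-1}$, $\mathbf d_k=\mathbf a_k-\mathbf b_k$, $\mathbf d'_k=\mathbf a_{k-1}-\mathbf b_k$ and $t_k=|\mathbf d_k|^2$.*

*(i) $\mathbf a_0^{(1)}=0$, $\mathbf a_N=0$, and $\mathbf b_k=\mathbf a_{k-1}$ for $k\le m$.*

*(ii) For all $k$, $\mathbf d_k^{(1)}=w_k$, $\mathbf d_k^{(2)}=-t_k$ and $\mathbf a_k\cdot\mathbf d_k=0$. The numbers $r_k=w_k/t_k$ are nonincreasing.*

*(iii) For $k>m$, the first two coordinates of $\mathbf d'_k$ are $w'_k$ and $0$, and*
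$$|\mathbf a_{k-1}|^2-|\mathbf b_k|^2=\frac{w'_k}{4\theta V},\qquad \mathbf b_k\cdot\mathbf d'_k<0.$$

*Proof.* We arrange that, for every $k$,
$$\mathbf a_k^{(1)}=v_k-\omega_k,\qquad |\mathbf a_k|^2-\mathbf a_k^{(2)}=\frac{1-\omega_k/V}{4\theta}. \tag{2.9}$$

For $0\le k\le m$, set
$$\mathbf a_k=\Big(0,\frac12,0\Big)+\frac{\varrho}{\hat c_k}(s_k,\hat s_k,c_k),\qquad v_k=\frac{\varrho s_k}{\hat c_k},$$
and define $\mathbf b_k$ by (i). These points lie on the sphere of radius $\varrho$ about $(0,\frac12,0)$. Since $\varrho^2-\frac14=\frac1{4\theta}$, (2.9) holds. From $\hat c_k\hat c_{k-1}-\hat s_k\hat s_{k-1}=1/c_1$ we get
$$|\mathbf d_k|^2=\frac{2\varrho^2(1/c_1-c_1)}{\hat c_k\hat c_{k-1}}=\frac{\varrho\tan\varphi}{\hat c_k\hat c_{k-1}}=-\mathbf d_k^{(2)}.$$
By (2.9), $|\mathbf a_{k-1}|^2-|\mathbf a_k|^2=|\mathbf d_k|^2$, which means $\mathbf a_k\cdot\mathbf d_k=0$. Next, (2.5) gives
$$r_k=\cot\varphi\,(s_k\hat c_{k-1}-s_{k-1}\hat c_k)=s_k\hat s_k+c_{k-1}\hat c_k .$$
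By (2.8), $r_k-r_{k-1}=(c_k-c_{k-2})\hat c_{k-1}\le0$ for $2\le k\le m$. By (2.6) and $\cos\chi\le c_{m-1}$, we have $r_m\ge r>0$. In particular, $w_k>0$.

For $m<k\le N$, write $j=N-k$ and set
$$v_k=V-jrt,\qquad \omega_k=V-\frac jr,\qquad \mathbf a_k=\Big(\frac{jt}r,\ jt,\ \zeta_k\Big),\qquad \mathbf b_k=\mathbf a_k-(rt,-t,0),$$
where
$$\zeta_k=\frac{(-1)^{k-m}}{r}\sqrt{j\Big(\frac1{4\theta\sigma}+1-t-jt\Big)} .$$
By (2.7), the formulas for $v_k$ and $\mathbf a_k^{(2)}$ also hold at $k=m$. By (2.4), $r\omega_{m+1}=\frac12-\varrho\sin\varepsilon>0$.

We check that $\zeta_k$ is real. We have $\frac1{4\theta}=\varrho^2-\frac14\ge\sigma^2-\sigma$ and $jt=(1-t)\sigma-rt\omega_k$. Hence
$$\frac1{4\theta\sigma}+1-t-jt\ge t(\sigma-1)+rt\omega_k\ge rt\omega_k .$$
Thus $\zeta_k$ is real, and $\zeta_k^2\ge\omega_kjt/r\ge w'_kjt/r$.

Substitution gives (2.9) and (ii), with $t_k=t$ and $r_k=r$, and also the first two coordinates of $\mathbf d'_k$. By (ii), the quantity $|\mathbf a|^2-\mathbf a^{(2)}$ has the same value at $\mathbf b_k$ as at $\mathbf a_k$. So (2.9) yields the equality in (iii). Finally, with $\zeta_m=\mathbf a_m^{(3)}>0$, the signs of the $\zeta_k$ alternate, and
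$$\mathbf b_k\cdot\mathbf d'_k=w'_k\Big(\frac{jt}r-rt\Big)+\zeta_k\zeta_{k-1}-\zeta_k^2\le-w'_krt<0.\qquad\square$$

The last lemma supplies the hard example. We write $a^-=\max\{-a,0\}$.

**Lemma 2.5.** *For each $R>0$ there are $h\in(0,\infty)^N$ with $|h|=R$ and an orthogonal $N\times N$ matrix $U$, with $I-U$ invertible, such that for all $\xi\in\mathbb R^N$:*

*(i) if $\xi_j=h_j$ for all $j\ge k$, then $(U\xi)_j=h_j$ for all $j>k$;*

*(ii) if $\xi_N=h_N$, then $|\xi-U\xi|^2+4\theta\sum_{k\le m}(\xi_k^-)^2\ge K_n(\theta)R^2$.*

*Proof.* By homogeneity it suffices to treat one value of $R$. Put
$$h_k^2=\frac1{c_{k-1}c_k}\quad(k\le m),\qquad h_k^2=\frac1{c_m\cos\chi}=\frac{2t}{\cos\psi}\quad(k>m).$$
For $k\le m$ we have $s_1h_k^2=\tan k\varphi-\tan(k-1)\varphi$. So (2.7) gives
$$|h|^2=\frac{2\varrho s_m}{c_m}+\frac{2(N-m)t}{\cos\psi}=\frac{2\sigma}{\cos\psi}=\frac{2V}D. \tag{2.10}$$

Let $M_{jk}=h_j/h_k$ for $j\ge k$, and $M_{jk}=-h_k/h_j$ for $j<k$. Then $M+M^{\mathsf T}=2I$, so $M$ is invertible. Define $U=I-2M^{-1}$. If $g=\xi-U\xi$, then $2\xi=Mg$ and $2\xi\cdot g=|g|^2$. Hence $U$ is orthogonal.

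The matrix $M$ maps $\{g:g_j=0\text{ for }j>k\}$ into the space of vectors $\xi$ for which $\xi_j/h_j$ is constant on $j\ge k$. Both spaces have dimension $k$, so this map is onto. This proves (i).

For (ii), put $\pi_k=0$ for $k>m$, and
$$Y_k=c_k\hat c_{k-1}-s_{k-1}\hat s_{k-1}\quad(k\le m),\qquad Y_k=1/r\quad(k>m).$$
By (2.8), for $k\le m+1$,
$$\sum_{j<k}\pi_j=s_{k-1}\hat s_{k-1},\qquad \sum_{j\ge k}h_j^2\pi_j=\frac{\hat c_{k-1}}{c_{k-1}}-\frac1D .$$
Using (2.6) when $k>m$, we obtain for every $k$
$$h_k^2\Big(Y_k+\sum_{j<k}\pi_j\Big)-\sum_{j\ge k}h_j^2\pi_j=\frac1D .$$
Multiply by $g_k/h_k$, sum over $k$, and use $2\xi=Mg$. If $\xi_N=h_N$, the result is
$$\sum_kh_kY_kg_k-2\sum_{k\le m}h_k\pi_k\xi_k=\frac1D\sum_k\frac{g_k}{h_k}=\frac2D. \tag{2.11}$$

We claim that
$$\sum_kh_k^2\big(Y_k^2+\pi_k^2/\theta\big)=|h|^2. \tag{2.12}$$
Put $\Theta_k=2\cot\varphi\,\hat s_{k-1}\hat s_k\tan k\varphi$, so that $\Theta_0=0$. For $k\le m$, the last expression in (2.8) gives
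$$h_k^2\big(Y_k^2+\pi_k^2/\theta-1\big)=2h_k^2\hat s_{k-1}(\hat s_{k-1}-s_{2k-1}\hat c_{k-1})=\Theta_k-\Theta_{k-1}.$$
The second equality uses (2.5) and $\tan k\varphi+\tan(k-1)\varphi=s_{2k-1}h_k^2$.

For the remaining terms, (2.5)–(2.7) give $(N-m)t=\varrho c_1\hat s_{m-1}/\hat c_m$ and $1-r^{-2}=2s_m\hat s_m/r$. Since $r\cos\psi=c_m/\hat c_m$,
$$\sum_{k>m}h_k^2(Y_k^2-1)=-\frac{2(N-m)t}{\cos\psi}\cdot\frac{2s_m\hat s_m}{r}=-\Theta_m .$$
This proves (2.12).

Since $\pi_k\ge0$, the Cauchy–Schwarz inequality applied to (2.11) gives
$$\frac4{D^2}\le|h|^2\Big(|g|^2+4\theta\sum_{k\le m}(\xi_k^-)^2\Big).$$
By (2.10) the left side is $|h|^4/V^2$, and (ii) follows. $\square$

## 3. Main results

For $\mathbf a\in\mathbb R^3$, $Z\in H_1^3$ and $g\in H_1$, write
$$\mathbf a\cdot Z=\sum_{i=1}^3\mathbf a^{(i)}Z^{(i)},\qquad \mathbf a\otimes g=(\mathbf a^{(1)}g,\mathbf a^{(2)}g,\mathbf a^{(3)}g).$$
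With the data of Lemma 2.4, put for $k>m$
$$\tau_k=-\frac{2\theta V}{w'_k}\,\mathbf b_k\cdot\mathbf d'_k>0,\qquad \gamma_k=\frac1{1+\tau_k}\in(0,1).$$

Start with $Z=(x_0,0,0)$. For $k=1,\dots,N$, first perform, only if $k>m$, the predictor
$$\begin{cases}y_k=\omega_k^{-1}\big[\omega_{k-1}(u_{k-1}+\tau_kg'_{k-1})+\mathbf d'_k\cdot Z\big],\\ u_k=\gamma_ky_k+(1-\gamma_k)Wu_k,\qquad g'_k=(y_k-u_k)/\tau_k,\\ Z\leftarrow Z-\dfrac{2\theta V}{w'_k}\,\mathbf d'_k\otimes(\omega_kg'_k-\omega_{k-1}g'_{k-1}),\end{cases}\tag{3.1}$$
and then perform the corrector
$$\begin{cases}x_k=v_k^{-1}(v_{k-1}x_{k-1}+\mathbf d_k\cdot Z),\qquad g_k=x_k-Tx_k,\\ Z\leftarrow Z-t_k^{-1}\,\mathbf d_k\otimes(v_kg_k-v_{k-1}g_{k-1}).\end{cases}\tag{3.2}$$
Terms with a zero coefficient are omitted. The point $u_k$ exists and is unique by the contraction principle, and $g'_k=u_k-Wu_k$.

The output is $x_N$. The vector $g_N$ and the last update of $Z$ serve only in the proof. Thus the algorithm uses $n$ evaluations of $T$ and $N-m\le n$ implicit steps, and it is an $n$-round method.

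**Theorem 3.1.** *Let $n\ge1$ and $\theta>0$.*

*(i) Whenever $\Omega\ne\emptyset$, the output of (3.1)–(3.2) satisfies*
$$\mathcal E_\theta(x_N)\le K_n(\theta)\,\mathrm{dist}(x_0,\Omega)^2 .$$

*(ii) Let $H_1=H_2$ be infinite-dimensional, $A=I$, $x_0\in H_1$ and $R>0$. There is a closed convex set $C$ such that, with $S_i=2P_C-I$ for all $i$, the following holds. For every $n$-round method there is a maximal monotone operator $B_1=B_2$ for which $\Omega$ is a single point at distance $R$ from $x_0$, and the output $x$ satisfies*
$$\mathcal E_\theta(x)\ge K_n(\theta)R^2 .$$

*Proof.* Steps 1–3 prove (i), and Step 4 proves (ii).

**Step 1.** We show that after the $k$th corrector
$$\mathbf a_k\cdot Z=v_kx_k-\omega_ku_k,\qquad Z^{(2)}=v_kg_k. \tag{3.3}$$
For $k=0$ all four expressions vanish. Assume (3.3) for $k-1$. If $k>m$, define $q$ and $e$ by
$$w'_kq=\omega_ku_k-\omega_{k-1}u_{k-1},\qquad w'_ke=\omega_kg'_k-\omega_{k-1}g'_{k-1}.$$
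Since $y_k=u_k+\tau_kg'_k$, before the predictor we have
$$\mathbf d'_k\cdot Z=w'_k(q+\tau_ke). \tag{3.4}$$
The update in (3.1) leaves $Z^{(2)}$ unchanged and adds $w'_k\tau_ke$ to $\mathbf b_k\cdot Z$. As $\mathbf b_k=\mathbf a_{k-1}-\mathbf d'_k$, just before the corrector
$$\mathbf b_k\cdot Z=v_{k-1}x_{k-1}-\omega_ku_k .$$
This also holds for $k\le m$, where $\mathbf b_k=\mathbf a_{k-1}$ and $\omega_k=0$.

Adding $\mathbf d_k\cdot Z=v_kx_k-v_{k-1}x_{k-1}$ gives the first identity in (3.3). The update in (3.2) preserves it because $\mathbf a_k\cdot\mathbf d_k=0$. That update also gives the second identity, because $\mathbf d_k^{(2)}=-t_k$.

**Step 2.** Fix $p\in\Omega$, and put
$$\Delta(Z)=\|Z-(p,0,0)\|^2,\qquad \Pi_k=v_kQ_1(x_k-p,g_k),\qquad \Pi'_k=\omega_kQ_{1/2}(u_k-p,g'_k).$$
By (2.1), $\Pi_k$ and $\Pi'_k$ are nonnegative. We show that after the $k$th corrector
$$\Delta(Z)+r_k\Pi_k+2\theta V\,\Pi'_k\le\|x_0-p\|^2. \tag{3.5}$$

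By (3.4) and the definition of $\tau_k$, the predictor changes $\Delta$ by
$$-4\theta Vw'_k\langle q-p,e\rangle+(2\theta V)^2\big(2\mathbf b_k\cdot\mathbf d'_k+|\mathbf d'_k|^2\big)\|e\|^2 .$$
Here $2\mathbf b_k\cdot\mathbf d'_k+|\mathbf d'_k|^2=|\mathbf a_{k-1}|^2-|\mathbf b_k|^2=w'_k/(4\theta V)$. By Lemma 2.1 and (2.1), the change is therefore
$$-2\theta Vw'_k\,Q_{1/2}(q-p,e)\le-2\theta V(\Pi'_k-\Pi'_{k-1}).$$

For the corrector, define $z$ and $d$ by
$$w_kz=v_kx_k-v_{k-1}x_{k-1},\qquad w_kd=v_kg_k-v_{k-1}g_{k-1}.$$
Before the update, $\mathbf d_k\cdot Z=w_kz$. Since $|\mathbf d_k|^2=t_k$, the corrector changes $\Delta$ by
$$-r_kw_k\,Q_1(z-p,d)\le-r_k(\Pi_k-\Pi_{k-1}),$$
again by Lemma 2.1 and (2.1). The $r_k$ are nonincreasing and $\Pi_0=\Pi'_0=0$, so (3.5) follows by induction.

**Step 3.** Since $\mathbf a_N=0$ and $v_N=\omega_N=V$, (3.3) gives $x_N=u_N$ and $\Delta(Z)\ge V^2\|g_N\|^2$. Also $2Q_{1/2}=Q_1+Q_0$. Hence (3.5) and (2.1) yield
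$$\|x_N-Tx_N\|^2+2\theta\langle x_N-p,x_N-Wx_N\rangle\le V^{-2}\|x_0-p\|^2. \tag{3.6}$$
Take $p=P_\Omega x_0$ and apply (2.3). This proves (i).

**Step 4.** After a translation, $x_0=0$. Take subspaces $E_k$ as in Lemma 2.2, and $h$, $U$ as in Lemma 2.5. Set
$$C=\{x:\|P_{E_k}x\|\le h_k\ \text{ for }1\le k\le m\}.$$
For unit vectors $e_k\in E_k$, define
$$p=-\sum_kh_ke_k,\qquad \xi_k(x)=\langle x-p,e_k\rangle,\qquad T_0x=p+\sum_k(U\xi(x))_ke_k .$$
The set $C$ does not depend on the $e_k$, and it contains $p$. The mapping $T_0$ is nonexpansive. Since $I-U$ is invertible, $\mathrm{Fix}(T_0)=\{p\}$. Let $B_1=B_2$ have resolvent $(I+T_0)/2$. Then $T=T_0$, $\Omega=\{p\}$ and $\|p\|=R$.

If $x$ is orthogonal to $e_k,\dots,e_N$, then $\xi_j(x)=h_j$ for $j\ge k$. Lemma 2.5(i) gives
$$T_0x=\sum_{j\le k}\big((U\xi(x))_j-h_j\big)e_j ,$$
which is determined by $x,e_1,\dots,e_k$. By Lemma 2.2, we may choose the $e_k$ so that the output $x$ has $\xi_N(x)=h_N$.

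Write $\xi=\xi(x)$. Then $\|x-Tx\|\ge|\xi-U\xi|$. Since $\|P_{E_k}x\|\ge h_k-\xi_k$, we also have
$$\|x-S_ix\|^2=4\,\mathrm{dist}(x,C)^2\ge4\sum_{k\le m}(\xi_k^-)^2 .$$
Lemma 2.5(ii) now proves (ii). $\square$

For the measure $\mathcal F_\theta$, a simpler algorithm is optimal. Put $\gamma=(n+1)/(n+1+2\theta n)$, and for $k=1,\dots,n$ let
$$\begin{cases}y_k=\dfrac1{n+1}x_0+\dfrac n{n+1}Tx_{k-1},\\[4pt] u_k=\gamma y_k+(1-\gamma)Wu_k,\\[2pt] x_k=x_0+\dfrac{k(n+1)}{(k+1)n}(u_k-x_0).\end{cases}\tag{3.7}$$
Denote its output $x_n=u_n$ by $x^{[n]}$.

**Theorem 3.2.** *Let $\theta>0$.*

*(i) Whenever $\Omega\ne\emptyset$, we have $\mathcal F_\theta(x^{[n]})\le\mathrm{dist}(x_0,\Omega)^2/(2n)$ for all $n\ge1$, and $x^{[n]}$ converges strongly to $P_\Omega x_0$ as $n\to\infty$.*

*(ii) Let $H_1=H_2$ be infinite-dimensional, $A=I$, $S_i=I$ for all $i$, $x_0\in H_1$ and $R>0$. For every $n$-round method there are maximal monotone operators $B_1,B_2$ for which $\Omega$ is a single point at distance $R$ from $x_0$, and the output $x$ satisfies $\mathcal F_\theta(x)\ge R^2/(2n)$.*

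*Proof.* We translate so that $x_0=0$.

**Step 1.** We prove the upper bound. Put $\kappa=N/n$, $g_k=x_k-Tx_k$ and $g'_k=y_k-u_k$. By the choice of $\gamma$,
$$\kappa g'_k=2\theta(u_k-Wu_k).$$
Let $G_k=(k+1)g_k$ and $G'_k=\kappa kg'_k$, with $G_{-1}=G'_0=0$. Write $d_k=G_k-G_{k-1}$ and $d'_k=G'_k-G'_{k-1}$. From (3.7),
$$(k+1)x_k=\kappa ku_k=k(Tx_{k-1}-\kappa g'_k). \tag{3.8}$$
Put $z_0=0$. For $k\ge1$, (3.8) gives
$$z_k:=(k+1)x_k-kx_{k-1}=\kappa\big(ku_k-(k-1)u_{k-1}\big)=-G_{k-1}-G'_k .$$

Fix $p\in\Omega$. Apply Lemma 2.1 with $Q_1$ to the pairs $(x_j-p,g_j)$, with weights $j+1$. Apply it with $Q_0$ to the pairs $(u_j-p,g'_j)$, with weights $j$. The second application needs only $\langle u_j-u_{j-1},g'_j-g'_{j-1}\rangle\ge0$. For $1\le k\le n$ we obtain
$$(k+1)Q_1(x_k-p,g_k)+2\kappa^2k\langle u_k-p,g'_k\rangle\le\sum_{j=0}^kQ_1(z_j-p,d_j)+2\sum_{j=1}^k\langle z_j-\kappa p,d'_j\rangle .$$
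Since $z_j+d'_j=z_{j-1}-d_{j-1}$, we have
$$Q_1(z_j,d_j)=\|z_j\|^2-\|z_j-d_j\|^2,$$
$$2\langle z_j,d'_j\rangle=\|z_{j-1}-d_{j-1}\|^2-\|z_j\|^2-\|d'_j\|^2 .$$
The sums telescope, and $\sum_{j=1}^k\|d'_j\|^2\ge\|G'_k\|^2/k$. Hence
$$\begin{aligned}0&\le(k+1)Q_1(x_k-p,g_k)+2\kappa^2k\langle u_k-p,g'_k\rangle\\&\le-2\langle p,G_k+\kappa G'_k\rangle-\|G_k+G'_k\|^2-\tfrac1k\|G'_k\|^2 .\end{aligned}\tag{3.9}$$
For $k=n$, the last line equals
$$-2\langle p,G_n+\kappa G'_n\rangle-\tfrac1\kappa\|G_n+\kappa G'_n\|^2-N\|g_n\|^2\le\kappa\|p\|^2-N\|g_n\|^2 .$$
Therefore
$$\langle x_n-p,g_n\rangle+\kappa\langle x_n-p,g'_n\rangle\le\frac{\|p\|^2}{2n}. \tag{3.10}$$
The bound on $\mathcal F_\theta$ follows from (2.2) and (2.3).

**Step 2.** We prove strong convergence by adapting the usual argument for Halpern's iteration [14]. Let $p=P_\Omega0$. Completing squares in (3.9) gives
$$\|G_k+G'_k+p\|^2+\Big\|\frac{G'_k}{\sqrt k}+\frac{\sqrt k}n\,p\Big\|^2\le2\|p\|^2 .$$
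So $\|g'_k\|\le3\|p\|/\sqrt k$ and $\|g_k\|\le6\|p\|/\sqrt k$. Since $Tx_{k-1}=\kappa(u_k+g'_k)$ and $\langle g'_k,u_k-p\rangle\ge0$,
$$\|\kappa u_k-p\|^2\le\|x_{k-1}-p\|^2+\frac{12\|p\|^2}{n\sqrt k}.$$
By (3.8) and convexity, $\|x_k-p\|^2\le13\|p\|^2$ for all $k\le n$. Also $(k+1)(x_k-p)=k(\kappa u_k-p)-p$, so
$$(k+1)^2\|x_k-p\|^2\le k^2\|x_{k-1}-p\|^2+12\sqrt k\,\|p\|^2+2(k+1)\langle-p,x_k-p\rangle. \tag{3.11}$$

As $k\to\infty$, the vectors $x_k-Tx_k$, $u_k-Wu_k$ and $u_k-x_k$ tend to zero uniformly in $n\ge k$. Demiclosedness and the choice of $p$ give
$$\limsup_{k\to\infty}\,\sup_{n\ge k}\,\langle-p,x_k-p\rangle\le0 .$$
Summing (3.11) over $k\le n$ and dividing by $N^2$ shows that $x^{[n]}\to p$.

**Step 3.** We prove (ii). Choose subspaces $E_k$ as in Lemma 2.2 and a unit vector $e_0$ orthogonal to all of them. For unit vectors $e_k\in E_k$, put $h=R/\sqrt N$, $p=-h\sum_{k=1}^Ne_k$ and $\xi_k=\langle x-p,e_k\rangle$. Define
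$$T_\pm x=p+\sum_{k=2}^N\xi_{k-1}e_k+\xi_N\Big(-\frac1ne_1\pm\sqrt{1-\frac1{n^2}}\;e_0\Big).$$
Both mappings are nonexpansive and have $p$ as their only fixed point. Let $B_1$ and $B_2$ have resolvents $(I+T_+)/2$ and $(I+T_-)/2$.

If $x$ is orthogonal to $e_k,\dots,e_N$, then the coefficients of $e_{k+1},\dots,e_N$ in $T_\pm x$ vanish. So Lemma 2.2 applies, and we may assume that the output $x$ has $\xi_N=h$. Then
$$\begin{aligned}\frac12\sum_\pm\|x-T_\pm x\|^2&\ge h^2\Big(1-\frac1{n^2}\Big)+\Big(\xi_1+\frac hn\Big)^2+\sum_{k=2}^N(\xi_k-\xi_{k-1})^2\\&\ge h^2\Big(1-\frac1{n^2}\Big)+\frac{h^2}N\Big(1+\frac1n\Big)^2=\frac{R^2}n .\end{aligned}\tag{3.12}$$
The left side is $2\mathcal F_\theta(x)$. $\square$

The same arguments give the exact trade-off between a fixed point residual and a convex constraint.

**Corollary 3.1.** *Consider pairs $(T,C)$ in an infinite-dimensional Hilbert space, where $T$ is nonexpansive, $C$ is closed and convex, and $\mathrm{dist}(x_0,C\cap\mathrm{Fix}(T))\le R$. For deterministic methods that know $C$ and evaluate $T$ at most $n\geq1$ times:*

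*(i) the minimax value of $\|x-Tx\|^2+4\theta\,\mathrm{dist}(x,C)^2$ is $K_n(\theta)R^2$;*

*(ii) if the output must belong to $C$, the minimax value of $\|x-Tx\|^2$ is $R^2/n$.*

*Both values are attained with at most $n$ projections onto $C$.*

*Proof.* For (i), apply Theorem 3.1 with $A=I$, both resolvents equal to $(I+T)/2$, and $S_i=2P_C-I$. The implicit step is then $u=P_Cy+\frac\gamma{2-\gamma}(y-P_Cy)$.

The lower bound in (ii) follows from (i) as $\theta\to\infty$. For the upper bound, use (3.7) with $u_k=P_Cy_k$. Then $g'_k=y_k-u_k$ lies in the normal cone of $C$ at $u_k$. The normal cone operator is monotone, so (3.10) remains valid for $p\in C\cap\mathrm{Fix}(T)$, and its second term is nonnegative. Now apply (2.1). $\square$

**Remark 3.1.** We compare these results with earlier work.

(i) In both lower bounds $\Omega$ is a single point, which therefore solves every HVI over $\Omega$. With $2n$ in place of $n$, the bounds apply to $n$ iterations of (1.2), whatever $F$, $f$ and control sequences are chosen in advance. They remain valid if the predictor is replaced by the exact projection onto $\bigcap_i\mathrm{Fix}(S_i)$.

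(ii) Theorem 3.1 recovers the constant of [7, 9, 12] as $\theta\to0$. By Lemma 2.3, every fixed positive weight on the constraints changes the order from $n^{-2}$ to $n^{-1}$. The transition at $\theta\asymp n^{-2}$ is governed by the equation $\psi_0+\tan\psi_0=\Lambda$.

(iii) When an implicit step is counted as one operation, the advantage claimed in [4, Remark 3.1(v)] is real for suitably designed methods. Suppose that the $S_i$ can only be evaluated explicitly, and allow $2n$ rounds in total. Taking $T=T_+$ and $S_i=T_-$ in the proof of (3.12) forces $\mathcal E_1\ge R^2/n$. With $n$ evaluations of $T$ and at most $n$ implicit steps, the optimal value is $(2\sqrt2-2+o(1))R^2/n$.

(iv) The upper bounds combine two-point inequalities in the manner of performance estimation [5]. Arveson's distance formula [1] guided the choice of the path in Lemma 2.4, although no proof uses it. For equal $h_k$, the matrix $U$ in Lemma 2.5 is the signed cyclic shift underlying the lower bound of [12]. The unequal $h_k$ and the product of balls $C$ are what make the constrained bound exact.

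(v) Our algorithms need $n$ in advance, and the only HVI solution we select is $P_\Omega x_0$, in Theorem 3.2. The lower bounds do not cover randomized methods, a fixed finite dimension, or resolvents with a freely chosen parameter $\lambda$.
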